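\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\BK}{{\mathcal B}_K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Sparse Representer Theorems with Infinitely Many Tasks:\\ A Characterization of the Output Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reproducing kernel Banach spaces of functions $\sum_uK(u,\cdot)c_u$ with the group norm $\sum_u\|c_u\|$, where the coefficients lie in an arbitrary real Banach space $E$. We determine, up to renorming, all $E$ for which minimal norm interpolation needs a number of centers bounded in terms of the number of samples alone. This happens if and only if $E^*$ carries a polynomial that vanishes at the origin and, near the origin, is convex and dominates a power of the norm. No smoothness, strict convexity or reflexivity is assumed. A bound for two samples already yields, after renorming, a polynomial bound for any number of samples. As a consequence, a symmetric group norm can have a representer theorem independent of the number of tasks only if it is equivalent to an $\ell_{p,1}$-norm with $p\in\{2,\frac43,\frac65,\dots\}$.

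\noindent{\bf Keywords:} reproducing kernel Banach spaces, multi-task learning, group lasso, sparse representer theorems, separating polynomials
\end{abstract}

\section{Introduction}

Kernel methods recover a function from $m$ samples $(\x,\y)$ by solving a regularized problem
\begin{equation}\label{scheme}
 \min_{f\in\mathcal B}\ L(f(\x),\y)+\lambda\|f\|_{\mathcal B},
\end{equation}
in which $L$ is a loss function, $\lambda>0$, and $\mathcal B$ is an infinite-dimensional space of functions. A representer theorem makes this problem tractable by providing a minimizer that is a short sum of kernel sections. In a reproducing kernel Hilbert space $m$ sections suffice, and this remains so when the outputs lie in a Hilbert space of any dimension \cite{Kimeldorf,Micchelli}.

Sparse multi-task learning uses reproducing kernel Banach spaces (RKBSs) instead. Here $f=\sum_uK(u,\cdot)c_u$, and the regularizer is a group lasso norm $\sum_u\|c_u\|$ \cite{Yuan}, whose purpose is to make the tasks share a few centers $u$. The following is known about the number of centers.
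\begin{enumerate}
\item For one task, $m$ centers suffice \cite{Boyer,Bredies,Fisher}. They can always be placed at the sampling points exactly when the Lebesgue constants of $K$ are at most $1$ \cite{Song}.
\item For $n$ tasks, the corresponding condition on Lebesgue constants was found by Lin, Song and Zhang \cite{Lin} for the $\ell^1$-norm, and by Chen, Zhang and Zhang \cite{Chen} for all $\ell_{p,1}$-norms. Few kernels satisfy it. For a general kernel, Carath\'eodory's theorem gives $mn$ centers.
\item For the Euclidean norm on the coefficients, Shenouda, Parhi, Lee and Nowak \cite{Shenouda} proved that $m^2$ centers suffice for every $n$. See also \cite{Jacot}.
\item Infinite-dimensional outputs are considered in \cite{Bartolucci,Dummer}. The representer theorems there rest on a reduction to finitely many scalar measurements, and their length grows with the number of measurements.
\end{enumerate}
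A related question, on the length of optimal nuclear representations of finite rank operators, was studied in \cite{Pelczynski}.

The theory of \cite{Chen} allows infinitely many tasks only for $p=2$, because by Pitt's theorem there is no invertible kernel value from $\ell^p$ to its dual for other $p$. This obstacle disappears if the functions take their values in the coefficient space $E$ itself. A more basic question then remains. For which $E$ does a finite sample still lead to a bounded number of centers? In other words, which group norms force any number of tasks to share a fixed number of features?

We answer this question for all real Banach spaces, up to equivalence of norms. The main result, Theorem \ref{main}, states that three properties are equivalent: some equivalent norm on $E$ gives a bound for \emph{two} samples; some equivalent norm gives a bound polynomial in $m$ for all $m$; and $E^*$ carries a continuous polynomial $P$ with $P(0)=0$ that is convex and dominates a power of the norm near the origin. The bounds are understood to be uniform over kernels and data. Thus sparsity forces an algebraic structure on the output space. If $E$ is uniformly smooth and has no such polynomial on its dual, then some problem with two samples has no finite minimizer at all (Theorem \ref{infinite}). For norms that treat all tasks alike, the possibilities reduce, up to equivalence, to the $\ell^p$-norms with an even conjugate exponent (Theorem \ref{symmetric}).

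The sufficiency of a polynomial is a Carath\'eodory argument of the kind used in \cite{Jacot,Shenouda}. Even conjugate exponents play a similar role in the tensor kernels of \cite{Salzo}. The substance of the paper is the necessity. Polynomials that separate the origin from a sphere go back to Kurzweil \cite{Kurzweil}, and it is classical that they can be obtained from $C^\infty$ bump functions by Taylor expansion when the space does not contain $c_0$ \cite{Deville,Gonzalo}. In our problem no smoothness is given, and the polynomial has to be convex. We obtain smoothness from the incidence of points and lines, by an averaging method in the spirit of J\'arai's regularity theory for functional equations \cite{Jarai}. Convexity comes from a differential equation satisfied by all second derivatives of a smoothed norm. That equation is found with Wronskians, much as in the study of smooth maps that send lines into planes \cite{Timorin}.

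Section 2 fixes the setting. Section 3 proves the sufficiency and reduces the necessity to a statement about the duality map along lines. Section 4 establishes the regularity of that map, and Section 5 constructs the polynomial. Multi-task norms are treated in Section 6.

\section{Preliminaries and Notations}

All spaces are real, and $\bN_k:=\{1,\dots,k\}$. Duality pairings are written $\la\cdot,\cdot\ra$. Smooth means $C^\infty$ in the sense of Fr\'echet, and $C^{n,1}$ is the class of $C^n$ maps whose $n$-th derivative is locally Lipschitz. We write $\partial_h$ for the derivative in the direction $h$, and $\Delta_hH(z):=H(z+h)-H(z)$. A set is residual if its complement is of the first category. The positive constants $c,C$ may change from line to line.

\subsection{Vector-valued RKBSs with group norms}

By a \emph{kernel} we mean a continuous, symmetric, positive semidefinite function $K:X\times X\to\bR$ on a compact metric space $X$ such that $\sum_ua_uK(u,\cdot)=0$ with $a\in\ell^1(X)$ implies $a=0$. Its Gram matrices are then invertible. For a Banach space $E$, following \cite{Chen,Song}, set
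$$
 \BK(E):=\Big\{f=\sum_{u\in X}K(u,\cdot)c_u:\ c_u\in E,\ \ \|f\|:=\sum_{u\in X}\|c_u\|<\infty\Big\}.
$$
The points $u$ with $c_u\ne0$ are the \emph{centers} of $f$, and $\cS_k$ is the set of functions with at most $k$ centers. The multi-task kernels $K\mathbb A$ of \cite{Chen}, with $\mathbb A$ invertible, lead to the same interpolation problems after $\mathbb A^{-1}$ is applied to the outputs.

For distinct points $\x=(x_i:i\in\bN_m)$ and $\y\in E^m$, let $\cI_\x(\y):=\{f\in\BK(E):f(\x)=\y\}$.

\begin{Def}
Let $k_E(m)$ be the least $k$ such that
$$
 \inf_{f\in\cI_\x(\y)\cap\cS_k}\|f\|=\inf_{f\in\cI_\x(\y)}\|f\|
$$
for every kernel and all data $(\x,\y)$ of size $m$. If there is no such $k$, set $k_E(m):=\infty$.
\end{Def}

Put $K_\x(u):=(K(u,x_i):i\in\bN_m)\in\bR^m$, and $\varphi\otimes c:=(\varphi_1c,\dots,\varphi_mc)$ for $\varphi\in\bR^m$. A linear map $T:\bR^m\to E^*$ acts on $E^m$ by $\la\varphi\otimes c,T\ra=\la c,T\varphi\ra$, and every continuous functional on $E^m$ has this form. With these notations,
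\begin{equation}\label{pairing}
 f(\x)=\sum_uK_\x(u)\otimes c_u,\qquad \la f(\x),T\ra=\sum_u\la c_u,TK_\x(u)\ra .
\end{equation}

\subsection{Admissible polynomials}

A polynomial on a normed space is a finite sum of functions $A(z,\dots,z)$, with $A$ a bounded multilinear form.

\begin{Def}[\bf Admissible Polynomials]
A polynomial $P$ is \textbf{admissible} if $P(0)=0$ and, on some ball about the origin, $P$ is convex and $P(z)\ge c\|z\|^n$ for some $c>0$ and $n\in\bN$.
\end{Def}

This notion is unaffected by renorming and passes to subspaces. After replacing $P$ by $C(P(\varepsilon z)+P(-\varepsilon z))$ and increasing $n$, we may assume that
\begin{equation}\label{normalized}
 \begin{gathered}
 P\text{ is even},\quad \deg P\le n,\quad P(0)=0,\\
 P\text{ is convex and }\ \|z\|^n\le P(z)\le n\ \text{ on the closed unit ball}.
 \end{gathered}
\end{equation}

\begin{Lem}\label{separable}
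If every closed separable subspace of a Banach space has an admissible polynomial, then so does the whole space.
\end{Lem}
\begin{proof}
One value of $n$ in (\ref{normalized}) serves all separable subspaces. Otherwise, choose for each $n$ a subspace for which it fails; their closed span is separable and has no admissible polynomial. Now take a polynomial satisfying (\ref{normalized}) on each finite-dimensional subspace. The symmetric forms of its homogeneous parts are bounded in terms of $n$. Their pointwise limits along an ultrafilter that refines the ordering by inclusion define a polynomial satisfying (\ref{normalized}) on the whole space.
\end{proof}

\subsection{Further preliminaries on differentiability}

Let $Z\neq\{0\}$ be a separable Banach space. Denote by $G$ the set of points at which its norm is G\^ateaux differentiable. For $z\in G$, the derivative $J(z)\in Z^*$ is the only functional of norm at most one with $\la J(z),z\ra=\|z\|$. To the line $\ell(z,v):=\{z+tv:t\in\bR\}$, $v\ne0$, we attach the space
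$$
 V(z,v):=\spn\{J(g):g\in\ell(z,v)\cap G\}\subseteq Z^* .
$$

\begin{Lem}\label{generic}
{\rm(i)} If $z\in G$, $\|c_n\|\le1$ and $\la c_n,z\ra\to\|z\|$, then $c_n\to J(z)$ weak$^*$. In particular, $J$ is norm-to-weak$^*$ continuous on $G$.

{\rm(ii)} Let $H\subseteq Z$ be a finite-dimensional subspace. For a residual set of $z$, almost every point of $z+H$ belongs to $G$. In particular, $G$ is residual.
\end{Lem}
\begin{proof}
In (i), every weak$^*$ cluster point of $(c_n)$ norms $z$. Part (ii) is a variant of Mazur's theorem. The function
$$
 \omega_w(z):=\inf_{t>0}t^{-1}\big(\|z+tw\|+\|z-tw\|-2\|z\|\big)
$$
is bounded, nonnegative and upper semicontinuous. It vanishes at all but countably many points of each line parallel to $w$. The integral of $\omega_w(z+\cdot)$ against a Gaussian density on $H$ is upper semicontinuous in $z$ by Fatou's lemma, and it vanishes on a dense set by Fubini's theorem. Hence its zero set is a dense $G_\delta$. Finally, $G$ is the common zero set of the $\omega_w$ with $w$ in a countable dense set.
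\end{proof}

We shall need two more elementary facts. First, let $\nu$ be a convex $M$-Lipschitz function on $\bR^2$, let $R$ be a square of side $b$ parallel to the axes, and let $0<\sigma\le1$. Then
\begin{equation}\label{BV}
 \int_R|\partial_2\nu(\tau_1+\sigma,\tau_2)-\partial_2\nu(\tau_1,\tau_2)|\,d\tau\le2M(b+1)\sigma .
\end{equation}
For smooth $\nu$ this follows from $2|\partial_1\partial_2\nu|\le\partial_1^2\nu+\partial_2^2\nu$, and the general case follows by mollification.

Second, for a Lipschitz map $H$ from an open subset of $Z$ to a Banach space,
\begin{equation}\label{C11}
 \|\Delta_h\Delta_{h'}H\|\le C\|h\|\|h'\|\ \text{ locally, for small }h,h'\quad\Longrightarrow\quad H\in C^{1,1}.
\end{equation}
Indeed, the identity $\Delta_{h+h'}=\Delta_h+\Delta_{h'}+\Delta_h\Delta_{h'}$ shows that $2^k\Delta_{h/2^k}H(z)$ converges to a limit $D(z)h$. This limit is additive and bounded in $h$, differs from $\Delta_hH(z)$ by $O(\|h\|^2)$, and satisfies $\|\Delta_{h'}D\|\le C\|h'\|$.

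\section{The Sparse Representer Theorem}

We first show that an admissible polynomial yields a representer theorem.

\begin{Thm}\label{sufficiency}
Suppose that $E^*$ has an admissible polynomial of degree $q$. Then $E$ is reflexive and has an equivalent norm for which every interpolation problem with $m$ samples has a minimal norm interpolant with at most $\binom{m+q}{q}$ centers. If $\|\cdot\|_{E^*}^q$ is a polynomial, this holds for the given norm with $\binom{m+q-1}{q}$ centers.
\end{Thm}
\begin{proof}
Assume (\ref{normalized}). The set $\{z:\|z\|\le1,\ P(z)\le2^{-n}\}$ is a closed symmetric convex neighborhood of $0$ inside the ball of radius $1/2$, so it is the unit ball of an equivalent norm. On the new unit sphere, convexity gives $\la P'(z),z\ra\ge P(z)=2^{-n}$. The new norm is therefore differentiable there, with derivative
\begin{equation}\label{JP}
 J(z)=P'(z)/\la P'(z),z\ra .
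\end{equation}
This map is Lipschitz on the sphere. Hence the norm is uniformly smooth and $E^*$ is reflexive \cite[Chapter IV]{DGZ}. So $E$ is reflexive, and we give it the predual norm. If $\|\cdot\|_{E^*}^q$ is a polynomial, then (\ref{JP}) holds for the given norm with $P=\|\cdot\|_{E^*}^q$.

Fix $K$ and $(\x,\y)$, and let $k$ be the asserted bound. Let $S\supseteq\x$ be finite. By reflexivity, there is an interpolant $f=\sum_{u\in S}K(u,\cdot)c_u$ of least norm among those with centers in $S$. This least value is a quotient norm of $\y$. By the Hahn--Banach theorem there is $T$ with $\la\y,T\ra=\|f\|$ and $\|TK_\x(u)\|\le1$ on $S$. By (\ref{pairing}), every center $u$ of $f$ satisfies
$$
 \|TK_\x(u)\|=1,\qquad c_u=\|c_u\|\,J(TK_\x(u)).
$$
Thus $K_\x(u)\otimes c_u$ is a multiple of a value of the polynomial map $\varphi\mapsto\varphi\otimes P'(T\varphi)$ from $\bR^m$ to $E^m$. This map has degree at most $q$, and it is homogeneous in the second case. Its values lie in the span of its coefficients, of which there are at most $k$. By Carath\'eodory's theorem for cones, $\y=\sum_u\theta_uK_\x(u)\otimes c_u$ with $\theta_u\ge0$ and at most $k$ nonzero terms. The corresponding interpolant has norm $\sum_u\theta_u\|c_u\|=\la\y,T\ra=\|f\|$.

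Any interpolant can be approximated in norm by interpolants with finitely many centers: truncate it, and correct the values using the invertible Gram matrix of $\x$. So $\cI_\x(\y)\cap\cS_k$ contains a minimizing sequence. Along a subsequence the centers converge and the coefficients converge weakly. The limit is the required interpolant.
\end{proof}

Any $f$ in (\ref{scheme}) may be replaced by a minimal norm interpolant of $f(\x)$. The same bounds therefore hold for every regularized learning scheme that has a minimizer.

For the converse we need kernels with prescribed vectors $K_\x(u)$.

\begin{Lem}\label{kernel}
Let $T:\bR^m\to E^*$ be linear, let $S\subseteq[0,1/2]$ be closed, and let $\varphi:S\to\bR^m$ be continuous with $\|T\varphi(u)\|=1$ on $S$. There are a kernel $K$ on $[0,1]$ and $m$ sampling points $\x$ such that $K_\x=\varphi$ on $S$ and $\|TK_\x(u)\|<1$ for $u\notin S$.
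\end{Lem}
\begin{proof}
Let $e_i$ be the unit vectors of $\bR^m$. Choose distinct $x_i\in(1/2,1]$ and $\delta>0$ with $\delta\|Te_i\|<1$, and put $\varphi(x_i):=\delta e_i$. Extend $\varphi$ affinely over the gaps of $S\cup\x$ and by constants at the ends, and multiply it by $1-{\rm dist}(u,S\cup\x)$. Then $\|T\varphi\|<1$ off $S$. With $\pi(u):=\prod_i(u-x_i)$, set
$$
 K(u,u'):=\delta^{-1}\varphi(u)\cdot\varphi(u')+\pi(u)\pi(u')e^{-|u-u'|}.
$$
Clearly $K_\x=\varphi$. If $\sum_ua_uK(u,\cdot)=0$, the quadratic forms of both summands vanish at $a$. The exponential has a positive Fourier transform, so $a_u\pi(u)=0$ for all $u$. The first summand then gives $a=0$.
\end{proof}

\begin{Prop}\label{lower}
Let $Z$ be a closed separable subspace of $E^*$, with $G$ and $J$ defined relative to $Z$. Let $T:\bR^m\to Z$ be linear, and let $T\varphi_l$, $l\in\bN_k$, be unit vectors in $G$. If the elements $\varphi_l\otimes J(T\varphi_l)$ are linearly independent, then $k_E(m)\ge k$. In particular,
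\begin{equation}\label{rankbound}
 \dim V(z,v)\le k_E(2)\quad\text{for every line in }Z .
\end{equation}
\end{Prop}
\begin{proof}
Apply Lemma \ref{kernel} with $S=\{u_1,\dots,u_k\}$ and $\varphi(u_l)=\varphi_l$. Choose unit vectors $c_l^n\in E$ with $\la c_l^n,T\varphi_l\ra\to1$. As functionals on $Z$, they converge weak$^*$ to $J(T\varphi_l)$ by Lemma \ref{generic}.

Suppose that $k_E(m)<k$. Then the values of $\sum_lK(u_l,\cdot)c_l^n$ on $\x$ are taken by a function in $\cS_{k-1}$ of norm at most $k+1/n$. Pass to a subsequence along which its centers converge and its coefficients converge weak$^*$ in $Z^*$. We obtain $u_j'\in[0,1]$ and $b_j\in Z^*$ such that
$$
 \sum_{j<k}K_\x(u_j')\otimes b_j=\sum_{l\le k}\varphi_l\otimes J(T\varphi_l),\qquad\sum_{j<k}\|b_j\|\le k .
$$
Pairing with $T$ gives $\sum_j\la b_j,TK_\x(u_j')\ra=k$. Hence, whenever $b_j\ne0$, we have $u_j'=u_l$ and $b_j=\|b_j\|J(T\varphi_l)$ for some $l$. The sum of $k$ independent vectors then lies in the span of $k-1$ of them, which is impossible.

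For (\ref{rankbound}), take $T(\alpha,\beta)=\alpha z+\beta v$ and $\varphi_l=(1,t_l)/\|z+t_lv\|$, where the functionals $J(z+t_lv)$ are independent.
\end{proof}

\section{Regularity of the Duality Map}

In this section $Z$ is an arbitrary nonzero separable Banach space. Condition (\ref{rankbound}) does not make $J$ smooth, since it holds for every norm in finite dimensions. We show instead that, on an open set, $J$ takes its values in a smooth family of finite-dimensional subspaces.

\subsection{Regular lines}

\begin{Def}
A line $\ell(z,v)$ is \textbf{regular} if $G$ is dense in it, $\dim V(z,v)$ is finite, and $\dim V(z',v')\le\dim V(z,v)$ for all $(z',v')$ near $(z,v)$.
\end{Def}

This does not depend on the parametrization of the line.

\begin{Lem}\label{regular}
{\rm(i)} Let $\ell(z,v)$ be regular and let $J(z+t_jv)$, $j\in\bN_d$, be a basis of $V(z,v)$. Suppose that $(z',v')$ is close enough to $(z,v)$, that $G$ is dense in $\ell(z',v')$, and that all $z'+t_jv'\in G$. Then $\ell(z',v')$ is regular and the $J(z'+t_jv')$ form a basis of $V(z',v')$.

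{\rm(ii)} If $\dim V$ is bounded on a nonempty open set of pairs, its maximum there is attained at a regular line.

{\rm(iii)} If there is no regular line, then $\dim V(z,v)=\infty$ for some line.
\end{Lem}
\begin{proof}
Let $J(z+t_jv)$, $j\in\bN_d$, be independent. By Lemma \ref{generic}(i), so are the $J(z'+t_jv')$ for all nearby pairs at which they are defined. By Lemma \ref{generic}(ii), for a residual set of pairs they are defined and $z'+tv'\in G$ for all rational $t$. This proves (i) and (ii). In (iii), $\dim V$ is unbounded on every nonempty open set by (ii). The same observation then shows that $\{\dim V\ge d\}$ is residual for every $d$, and Baire's theorem applies.
\end{proof}

Let $U$ be the union of all regular lines. For $z\in U$, define
$$
 F(z):=\bigcap\{V(z,v):\ell(z,v)\text{ is regular}\}.
$$
Then $J(z)\in F(z)$ for $z\in U\cap G$, and $F(g)\subseteq V(z,v)$ at every point $g$ of a regular line $\ell(z,v)$.

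\subsection{A smooth family of subspaces}

The space $F(z)$ is determined by a few lines through $z$, and each of these is governed by a few of its other points. Since those points can be moved freely, we can average over them and gain one derivative at a time.

\begin{Prop}\label{bundle}
The set $U$ is open. It has an open dense subset $W$, near each point of which $F(z)$ has a basis depending smoothly on $z$.
\end{Prop}
\begin{proof}
\textbf{Step 1: a formula for a basis.} Fix $z_*\in U$ and let $r:=\dim F(z_*)$. Choose regular lines with $F(z_*)=\bigcap_{l\le k}V(z_*,v_l)$. For each $l$ choose a basis $c^*_{lj}=J(z_*+t_{lj}v_l)$ of $V(z_*,v_l)$. As $G$ is dense in the line, we may take all $t_{lj}\ne0$. We abbreviate $(l,j)$ to $\alpha$. For a family ${\bf c}=(c_\alpha)$ in $Z^*$, put
$$
 \Sigma({\bf c}):=\bigcap_l\spn_j\{c_{lj}\}.
$$

Choose $w_1,\dots,w_r\in Z$ that give coordinates on $F(z_*)$. Consider the linear system
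$$
 \sum_j\beta_{1j}c_{1j}=\sum_j\beta_{lj}c_{lj}\quad(2\le l\le k),\qquad
 \sum_j\beta_{1j}\la c_{1j},w_i\ra=b_i\quad(i\in\bN_r)
$$
in the unknowns $\beta_\alpha$. At ${\bf c}^*$ it has exactly one solution for each $b\in\bR^r$. By pairing the first group of equations with suitable vectors $w_{r+1},\dots,w_s$, we select scalar equations that form, with the last $r$, a nonsingular square system. Its matrix depends linearly on $\pi({\bf c}):=(\la c_\alpha,w_i\ra)_{\alpha,i}$. Adding more vectors $w_i$ if needed, we find an open ball $O$ about $\pi({\bf c}^*)$ such that, for $\pi({\bf c})\in\overline O$, this matrix is nonsingular and each family $(c_{lj})_j$ is independent.

It follows that $\dim\Sigma({\bf c})\le r$ for $\pi({\bf c})\in O$. If equality holds, Cramer's rule shows that the basis of $\Sigma({\bf c})$ dual to $w_1,\dots,w_r$ is
$$
 \Theta_i({\bf c}):=\sum_j\Phi_{ij}(\pi({\bf c}))\,c_{1j},\qquad i\in\bN_r,
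$$
where the $\Phi_{ij}$ are fixed functions that are smooth near $\overline O$.

Let $Q$ be a countable dense set of nonzero reals containing all $t_\alpha$. Call $(z,v)$ \emph{good} if $z+t(v_l+v)\in G$ for all $l$ and all $t\in Q$. For every $z$, the set of such $v$ is residual. Put
$$
 g_\alpha(z,v):=z+t_\alpha(v_l+v),\qquad\alpha=(l,j).
$$
By Lemmas \ref{generic} and \ref{regular}, there is $\eta>0$ with the following property. If $(z,v)$ is good and $\|z-z_*\|,\|v\|<\eta$, then the lines $\ell(z,v_l+v)$ are regular, the functionals $c_\alpha=J(g_\alpha(z,v))$ form bases of their spaces $V$, and $\pi({\bf c})\in O$. Consequently $z\in U$ and $F(z)\subseteq\Sigma({\bf c})$.

So $U$ is open and $\dim F$ is upper semicontinuous. The set $W$ on which $\dim F$ is locally constant is therefore open and dense in $U$. From now on let $z_*\in W$, and decrease $\eta$ so that $\dim F(z)=r$ for $\|z-z_*\|<\eta$. Then $F(z)$ has a basis $e_i(z)$ dual to $w_1,\dots,w_r$, and
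\begin{equation}\label{formula}
 e_i(z)=\Theta_i({\bf c}),\qquad c_\alpha=J(g_\alpha(z,v)),
\end{equation}
for all good pairs as above. The left side does not depend on $v$. The identity remains true for any other bases of the spaces $V(z,v_l+v)$ with $\pi({\bf c})\in O$.

\textbf{Step 2: Lipschitz continuity.} Let $z$ and $z+h$ be near $z_*$, with $h\neq0$, and let $w_{s+1}$ be any unit vector. If $(z,v)$ and $(z+h,v)$ are good and $\|v\|<\eta$, then (\ref{formula}) gives
\begin{equation}\label{difference}
 |\la\Delta_he_i(z),w_{s+1}\ra|\le C\sum_\alpha\sum_{j\le s+1}
 \big|\big\la J(g_\alpha(z,v)+h)-J(g_\alpha(z,v)),\,w_j\big\ra\big| .
\end{equation}
Take
$$
 v=v'+\tau_0\,h/\|h\|+\sum_{j\le s+1}\tau_jw_j,
$$
with $\tau$ in a fixed small cube about the origin. By Lemma \ref{generic}(ii), we can choose $v'$ with $\|v'\|<\eta/2$ so that both pairs are good for almost every $\tau$. Average (\ref{difference}) over the cube. In the term $(\alpha,j)$, integrate first in $(\tau_0,\tau_j)$. After rescaling by $t_\alpha\neq0$, this is an integral of the form (\ref{BV}), with $\sigma=\|h\|$ and
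$$
 \nu(\tau_0,\tau_j)=\big\|g+\tau_0h/\|h\|+\tau_jw_j\big\|
$$
for some $g\in Z$. So each term has average at most $C\|h\|$, with $C$ independent of $z$, $h$ and $w_{s+1}$. Hence $e_i$ is Lipschitz near $z_*$.

\textbf{Step 3: higher regularity.} Suppose that $F$ has a $C^{n-1,1}$ basis near every point of $W$. By Step 2 this holds for $n=1$. We show that $e_i\in C^{n,1}$ near $z_*$.

Since $W$ is open and dense in $U$, there is $v_*$ with $\|v_*\|<\eta$ such that $(z_*,v_*)$ is good and all $g_\alpha^*:=g_\alpha(z_*,v_*)$ lie in $W$. By the induction hypothesis there are $C^{n-1,1}$ maps $s_\alpha$, defined near $0$, with
$$
 s_\alpha(\xi)\in F(g_\alpha^*+\xi),\qquad s_\alpha(0)=J(g_\alpha^*).
$$
If $\xi,\zeta$ are small and $(z_*+\xi,v_*+\zeta)$ is good, the functionals $s_\alpha(\xi+t_\alpha\zeta)$ form bases of the spaces $V$ of the corresponding lines. Therefore
$$
 e_i(z_*+\xi)=\Theta_i({\bf c}(\xi,\zeta)),\qquad c_\alpha(\xi,\zeta):=s_\alpha(\xi+t_\alpha\zeta).
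$$
By continuity in $\zeta$, this holds for all small $\xi$ and $\zeta$. In particular $e_i\in C^{n-1,1}$, and for small $h$,
$$
 \Delta_he_i(z_*+\xi)=\sum_\alpha B_\alpha(\xi,\zeta)\,\Delta_hs_\alpha(\xi+t_\alpha\zeta),
$$
where
$$
 B_\alpha(\xi,\zeta):=\int_0^1\frac{\partial\Theta_i}{\partial c_\alpha}\big((1-\theta){\bf c}(\xi,\zeta)+\theta{\bf c}(\xi+h,\zeta)\big)\,d\theta .
$$
Near the origin, the operator-valued maps $B_\alpha$ are bounded in $C^{n-1,1}$ uniformly in $h$, and $\|\Delta_hs_\alpha\|\le C\|h\|$.

Given unit vectors $u_1,\dots,u_n$, put $L\sigma:=\sum_j\sigma_ju_j$ for $\sigma\in\bR^n$. Fix a smooth probability density $\psi$ on $\bR^n$ with small support about $0$. Replace $\xi$ by $\xi+L\sigma$, take $\zeta=L\tau$, and integrate against $\psi(\tau)$. In the term $\alpha$, substitute $\tau-\sigma/t_\alpha$ for $\tau$. The result is
$$
 \Delta_he_i(z_*+\xi+L\sigma)=\sum_\alpha\int\psi\Big(\tau-\frac\sigma{t_\alpha}\Big)
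 B_\alpha\Big(\xi+L\sigma,\,L\tau-\frac{L\sigma}{t_\alpha}\Big)\Delta_hs_\alpha(\xi+t_\alpha L\tau)\,d\tau .
$$
The last factor no longer contains $\sigma$. As a function of small $\sigma$, the right side thus has $C^{n-1,1}$ norm at most $C\|h\|$, uniformly in $\xi$ and the $u_j$. It follows that, near $z_*$,
$$
 \|\Delta_{h_1}\cdots\Delta_{h_n}\Delta_he_i\|\le C\|h_1\|\cdots\|h_n\|\|h\| .
$$
Divide by $\|h_1\|\cdots\|h_{n-1}\|$ and let these increments tend to zero in fixed directions. Then (\ref{C11}) applies to $D^{n-1}e_i$, so $e_i\in C^{n,1}$ near $z_*$. This completes the induction.

Finally, near any point of its domain, the basis $(e_i)$ is obtained from a $C^n$ basis by inverting a matrix of pairings with $w_1,\dots,w_r$. As $n$ is arbitrary, it is smooth.
\end{proof}

\section{Construction of Admissible Polynomials}

Up to Proposition \ref{polynomial}, $Z$ is a nonzero separable Banach space that satisfies one of the following assumptions.
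\begin{enumerate}
\item[({\bf H1})] The dimensions of the spaces $V(z,v)$ are bounded.
\item[({\bf H2})] $Z$ is uniformly convex and contains a regular line.
\end{enumerate}
Fix a regular line $g(t)=g_0+tv_0$, and let $d:=\dim V(g_0,v_0)$. Under ({\bf H1}) we use Lemma \ref{regular}(ii) to make $d$ maximal among all lines. Let $J(g(t_j))$, $j\in\bN_d$, be a basis of $V(g_0,v_0)$. After a small translation of the line, Lemma \ref{regular}(i) allows us to assume that all $g(t_j)\in W$. Fix $w_i\in Z$ with $\la J(g(t_j)),w_i\ra=\delta_{ij}$, and a compact interval $I$ with all $t_j$ in its interior.

\subsection{A smooth convex function}

The next lemma turns a bound on dimensions along segments into a differential equation. It will be used twice.

\begin{Lem}\label{finitetype}
Let $\cH$ be a linear space of smooth functions on an open set $\Omega\subseteq Z$. Suppose that, for all $(z,v)$ in a nonempty open set, the segment $[z,z+v]$ lies in $\Omega$ and the restriction of $\cH$ to it has dimension at most $D$. Then there are an open ball $B\subseteq\Omega$, a vector $v_*$ and an integer $r\ge1$ with the following properties.

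{\rm(i)} For every finite-dimensional affine subspace $A$, the dimension of $\cH|_{A\cap B}$ is bounded in terms of $r$ and $\dim A$.

{\rm(ii)} For each $z_0\in B$ there are $a,C>0$ such that, for all $\chi\in\cH$ and all unit vectors $u$, the function $\tilde\chi(s,t):=\chi(z_0+sv_*+tu)$ satisfies
$$
 \max_{|\gamma|\le r+1}\ \sup_{[-a,a]^2}|\partial^\gamma\tilde\chi|\le C\max_{|\gamma|<r}|\partial^\gamma\tilde\chi(0,0)| .
$$
\end{Lem}
\begin{proof}
We may add the constants to $\cH$. Let $r\ge1$ be least such that the functionals $\chi\mapsto\partial_v^k\chi(z)$, $0\le k\le r$, are dependent on $\cH$ for all $(z,v)$ in some nonempty open set. By minimality, the first $r$ of them are independent at some pair of this set. So $r$ members of $\cH$ have a nonzero Wronskian near that pair. Cramer's rule gives
\begin{equation}\label{ODE}
 \partial_v^r\chi(z)=\sum_{k<r}b_k(z,v)\,\partial_v^k\chi(z),\qquad\chi\in\cH,\ z\in B,\ \|v-v_*\|\le\delta,
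\end{equation}
with smooth $b_k$. We shrink $B$ and $\delta$ so that the $b_k$ and their first derivatives are bounded.

For (i), enlarge $A$ so that its direction space $H$ contains $v_*$. A form of degree $r$ on $H$ is determined by its values at finitely many fixed points near $v_*$. Thus (\ref{ODE}) expresses all derivatives of order $r$ along $H$ through those of lower order. The vector of derivatives of order less than $r$ along $H$ then solves a linear differential equation on each segment in $A\cap B$. Its value at one point determines $\chi$ on $A\cap B$.

For (ii), use (\ref{ODE}) with $v=v_*+(i\delta/r)u$, $0\le i\le r$, and invert a fixed Vandermonde matrix. Each partial derivative of $\tilde\chi$ of order $r$ becomes a combination of those of lower order, with coefficients bounded in $C^1$ uniformly in $u$. Gronwall's inequality gives the estimate for $|\gamma|\le r$, and one more differentiation gives it for $|\gamma|=r+1$.
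\end{proof}

We now show that averaging the norm in finitely many directions makes it smooth in all directions. Put $L\tau:=\sum_{j\le d}\tau_jw_j$ for $\tau\in\bR^d$.

\begin{Lem}\label{smoothing}
There are an open ball $\Omega$, as close to $0$ as we wish, and $\psi\in C_c^\infty(\bR^d)$ with $\psi\ge0$ and $\psi(0)>0$, such that the convex function
$$
 N(z):=\int_{\bR^d}\int_I\psi(\tau)\,\|g(t)+z+L\tau\|\,dt\,d\tau
$$
is smooth on $\Omega$, and $\spn\{\partial_h\partial_wN:h,w\in Z\}$ satisfies the hypothesis of Lemma \ref{finitetype} on $\Omega$.
\end{Lem}
\begin{proof}
By Proposition \ref{bundle}, there are smooth maps $s_j$ near $g(t_j)$ with $s_j(z)\in F(z)$ and $s_j(g(t_j))=J(g(t_j))$. For $(z,v)$ near $(g_0,v_0)$, let $\tilde V(z,v):=\spn_j\{s_j(z+t_jv)\}$. The vectors $w_i$ give coordinates on this space. We claim that, for all $t\in\bR$,
\begin{equation}\label{inclusions}
 J(z+tv)\in\tilde V(z,v)\ \text{ if }z+tv\in G,\qquad
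 F(z+tv)\subseteq\tilde V(z,v)\ \text{ if }z+tv\in W .
\end{equation}
Fix $t$ and $v$. For a residual set of $z$ near $g_0$, we have $z+tv\in G$ and Lemma \ref{regular}(i) applies. Then $\tilde V(z,v)=V(z,v)$, and (\ref{inclusions}) is clear. For the remaining $z$ we pass to the limit, using Lemma \ref{generic}(i) and Proposition \ref{bundle}.

Let $a_j(z)$ be the basis of $\tilde V(g_0+z,v_0)$ dual to the $w_j$. It is smooth on a small ball $B_0$ about $0$, and
\begin{equation}\label{transport}
 J(g(t)+z)=\sum_j\la J(g(t)+z),w_j\ra\,a_j(z)\qquad\text{if }z\in B_0,\ g(t)+z\in G .
\end{equation}

Consider the span of the functions $z\mapsto\la s_j(g(t_j)+z),w\ra$ on $B_0$, where $j\in\bN_d$ and $w\in Z$. By the second part of (\ref{inclusions}), it has dimension at most $d^2$ on each segment $[z,z+\varepsilon v]$ with $z$ near $0$, $v$ near $v_0$ and $\varepsilon>0$ small and fixed. Lemma \ref{finitetype}(i) gives a ball $B_1\subseteq B_0$ such that
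\begin{equation}\label{slices}
 \dim\spn\{a_j(z):j\in\bN_d,\ z\in A\cap B_1\}\le D_1
\end{equation}
for some $D_1$ and all affine subspaces $A$ of dimension at most $d+1$. Choose $\Omega$ and $\psi$ with $\Omega+L(\supp\psi)\subseteq B_1$.

\textbf{Smoothness.} Let $N_0(z):=\int_I\|g(t)+z\|\,dt$. Let $\Gamma$ be a smooth map from $\Omega\times\bR^d$ to a Banach space that vanishes for $\tau\notin\supp\psi$. Put $N_\Gamma(z):=\int\Gamma(z,\tau)N_0(z+L\tau)\,d\tau$, and define an operator-valued map of the same kind by
$$
 \hat\Gamma(z,\tau)h:=\partial_h\Gamma(z,\tau)-\sum_j\frac{\partial}{\partial\tau_j}\Big(\la a_j(z+L\tau),h\ra\,\Gamma(z,\tau)\Big).
$$
Let $z,z+h\in\Omega$, and suppose that almost every point of $g_0+z+\spn\{v_0,h,w_1,\dots,w_d\}$ is in $G$. By (\ref{transport}), the Lipschitz function $\nu(\theta,\tau):=N_0(z+\theta h+L\tau)$ satisfies
$$
 \frac{\partial\nu}{\partial\theta}=\sum_j\la a_j(z+\theta h+L\tau),h\ra\frac{\partial\nu}{\partial\tau_j}
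$$
almost everywhere on $[0,1]\times\supp\psi$. Integration by parts in $\tau$ yields
$$
 N_\Gamma(z+h)-N_\Gamma(z)=\int_0^1N_{\hat\Gamma}(z+\theta h)h\,d\theta .
$$
By Lemma \ref{generic}(ii) and continuity, this holds whenever $z,z+h\in\Omega$. So $N_\Gamma$ is $C^1$ with derivative $N_{\hat\Gamma}$. By induction, $N=N_\psi$ is smooth.

\textbf{Second derivatives.} The formula for $N'$ shows that $N'(z)h=0$ whenever $h$ is annihilated by all $a_j(z+L\tau)$ with $\tau\in\supp\psi$. By (\ref{slices}), the values of $N'$ on any segment in $\Omega$ span at most $D_1$ dimensions. Choose a segment on which this dimension $n$ is maximal, and vectors $h_1,\dots,h_n$ that give coordinates on the span. For all nearby segments $[z,z+v]$ and all $w\in Z$, maximality and Cramer's rule give
$$
 \partial_wN(z+tv)=\sum_{i\le n}\beta_i^w(z,v)\,\partial_{h_i}N(z+tv),\qquad0\le t\le1,
$$
with smooth $\beta_i^w$. Differentiate in $z$ in a direction $h$. On the segment, $\partial_h\partial_wN$ is then a linear combination of the functions $\partial_{h_i}N$ and $\partial_{h_i}\partial_hN$. Apply the same conclusion with $(h_i,h)$ in place of $(h,w)$. It follows that, on the segment, every second derivative of $N$ lies in the span of the $n+n^2$ functions $\partial_{h_i}N$ and $\partial_{h_i}\partial_{h_j}N$.
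\end{proof}

\subsection{Absence of flat directions}

Let $B$, $v_*$ and $r$ be given by Lemma \ref{finitetype} for the second derivatives of $N$. As $\Omega$ is close to $0$, Lemma \ref{regular}(i) provides $z_0\in B$ such that the line $z_t':=g(t)+z_0$ is regular and the functionals $c_j:=J(z'_{t_j})$, $j\in\bN_d$, form a basis of its space $V$. Let $a$ be given by Lemma \ref{finitetype}(ii) for this $z_0$. Put
$$
 \delta(u):=N(z_0+au)+N(z_0-au)-2N(z_0)\ge0 .
$$
The next lemma is the only place where the maximality of $d$ among all lines is needed. If there were a flat direction, we could tilt the line into it until a new value of $J$ appears, while keeping all the old ones.

\begin{Lem}\label{flat}
We have $\displaystyle\inf_{\|u\|=1}\Big(\delta(u)+\sum_{j\le d}\la c_j,u\ra^2\Big)>0$.
\end{Lem}
\begin{proof}
Suppose that the expression tends to zero along unit vectors $u_n$. Taking limits along a fixed free ultrafilter, define a seminorm on $Z\times\bR$ by
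$$
 |(z,s)|:=\lim_n\|z+sau_n\| .
$$
The second differences of the norm that are integrated in $\delta(u_n)$ are nonnegative and uniformly Lipschitz in $(t,\tau)$. Since $\psi(0)>0$, they tend to zero at $\tau=0$ for each $t\in I$. Thus $|(z_t',1)|+|(z_t',-1)|=2\|z_t'\|$. If $z_t'\in G$, then $\la J(z_t'),u_n\ra\to0$, so $|(z_t',s)|\ge\|z_t'\|$ for all $s$. By density this holds for all $t$. Therefore
\begin{equation}\label{cylinder}
 |(z_t',s)|=\|z_t'\|,\qquad t\in I,\ |s|\le1 .
\end{equation}
This is impossible if $Z$ is uniformly convex, so assume ({\bf H1}).

Let $\Lambda$ be the set of affine functions $\mu:\bR\to\bR$ with $|(z_t',\mu(t))|\le\|z_t'\|$ for all $t\in I$. It is a closed convex subset of a plane. It is bounded because $|(0,1)|=a$, and $0$ is an interior point by (\ref{cylinder}). Choose a boundary point $\mu_0$ at which $\Lambda$ has only one supporting line. The sets
$$
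 I_\varepsilon:=\{t\in I:|(z_t',(1+\varepsilon)\mu_0(t))|>\|z_t'\|\},\qquad\varepsilon>0,
$$
are nonempty and shrink as $\varepsilon$ decreases. If $t$ belongs to all of them, then $\mu_0(t)\ne0$ and $\mu(t)/\mu_0(t)\le1$ for all $\mu\in\Lambda$. In that case $\{\mu:\mu(t)=\mu_0(t)\}$ supports $\Lambda$ at $\mu_0$. Hence there is at most one such $t$.

Moving one of the $t_j$ slightly if necessary, we find $\theta_1,\dots,\theta_d\in I$, different from that point, such that $z'_{\theta_j}\in G$ and the $J(z'_{\theta_j})$ are independent. Choose $\varepsilon$ with all $\theta_j\notin I_{2\varepsilon}$. Take $\theta_0\in I_\varepsilon$ and put $\mu:=(1+\varepsilon)\mu_0$.

For each $n$, the $d+1$ points $z'_{\theta_j}+\mu(\theta_j)au_n$, $0\le j\le d$, are collinear. A common translation of length at most $1/n$ puts them in $G$. By the maximality of $d$, the values $b_j^n$ of $J$ at the translated points are linearly dependent. Normalizing the coefficients and passing to the limit, we see that so are the linear functionals
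$$
 b_j(z,s):=\lim_n\la b_j^n,z+sau_n\ra,\qquad0\le j\le d .
$$
Each $b_j$ is dominated by the seminorm and agrees with it at $(z'_{\theta_j},\mu(\theta_j))$.

For $j\ge1$, the function $s\mapsto|(z'_{\theta_j},s)|$ equals $\|z'_{\theta_j}\|$ on an interval containing $[-1,1]$ and $(1+2\varepsilon)\mu_0(\theta_j)$. The point $\mu(\theta_j)$ is interior to this interval. Hence $b_j(0,1)=0$, and $b_j(\cdot,0)$ norms $z'_{\theta_j}$, so that $b_j(\cdot,0)=J(z'_{\theta_j})$. On the other hand, $b_0(0,1)\ne0$, since otherwise
$$
 |(z'_{\theta_0},\mu(\theta_0))|=b_0(z'_{\theta_0},0)\le\|z'_{\theta_0}\|,
$$
contrary to $\theta_0\in I_\varepsilon$. Thus $b_0,\dots,b_d$ are independent, a contradiction.
\end{proof}

\subsection{The characterization}

A Taylor polynomial of a convex function need not be convex. Lemma \ref{finitetype}(ii) lets us restore convexity by one further averaging.

\begin{Prop}\label{polynomial}
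Under {\rm({\bf H1})} or {\rm({\bf H2})}, the space $Z$ has an admissible polynomial.
\end{Prop}
\begin{proof}
Define
$$
 P_0(z):=\sum_{k=2}^{r+2}\frac1{(k+1)!}\int_{-a}^aD^kN(z_0+sv_*)[z,\dots,z]\,ds .
$$
Let $u$ be a unit vector and $h\in Z$. Put $\chi:=\partial_h^2N\ge0$, define $\tilde\chi$ as in Lemma \ref{finitetype}, and set
$$
 M:=\max_{|\gamma|<r}|\partial^\gamma\tilde\chi(0,0)|,\qquad
 R(\rho):=\int_0^1\int_{-a}^at^2\,\tilde\chi(s,\rho t)\,ds\,dt .
$$
The constants below, and the required smallness of $\rho>0$, do not depend on $u$ or $h$. Direct differentiation gives
$$
 \partial_h^2P_0(\rho u)=\sum_{j=0}^r\frac{\rho^j}{j!\,(j+3)}\int_{-a}^a\partial_t^j\tilde\chi(s,0)\,ds,
$$
which is the Taylor polynomial of $R$ of degree $r$. By Lemma \ref{finitetype}(ii),
\begin{equation}\label{remainder}
 |\partial_h^2P_0(\rho u)-R(\rho)|\le C\rho^{r+1}M .
\end{equation}

By the same lemma, on $[-1,1]\times[0,1]$ the function $\tilde\chi(\rho s,\rho t)$ differs by at most $C\rho^rM$ from its Taylor polynomial of degree $r-1$. That polynomial has a coefficient of size at least $c\rho^{r-1}M$. All norms on the polynomials of this degree in two variables are equivalent, and $\tilde\chi\ge0$. So for small $\rho$,
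$$
 R(\rho)\ge\rho\int_0^1\int_{-1}^1t^2\,|\tilde\chi(\rho s,\rho t)|\,ds\,dt\ge c\rho^rM .
$$
Together with (\ref{remainder}), this gives $\rho_0\in(0,1)$ such that
\begin{equation}\label{hessian}
 \partial_h^2P_0(\rho u)\ge c\rho^rM,\qquad0\le\rho\le\rho_0 .
\end{equation}
In particular, $P_0$ is convex on the ball of radius $\rho_0$.

Now take $h=u$. Then $\delta(u)=\int_{-a}^a(a-|t|)\tilde\chi(0,t)\,dt\le CM$. Integrating (\ref{hessian}) twice gives $P_0(\rho u)\ge c\rho^{r+2}\delta(u)$. By Lemma \ref{flat}, the polynomial
$$
 P(z):=P_0(z)+\sum_{j\le d}\la c_j,z\ra^2
$$
satisfies $P(z)\ge c\|z\|^{r+2}$ for $\|z\|\le\rho_0$. It is convex on that ball and vanishes at the origin.
\end{proof}

We can now state the main result.

\begin{Thm}\label{main}
For a real Banach space $E$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] For some equivalent norm on $E$, we have $k_E(2)<\infty$.
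\item[\rm(b)] There are an equivalent norm on $E$ and an integer $q$ such that, for every kernel, every $m$ and all data of size $m$, some minimal norm interpolant has at most $\binom{m+q}{q}$ centers.
\item[\rm(c)] The dual space $E^*$ has an admissible polynomial.
\end{enumerate}
\end{Thm}
\begin{proof}
Theorem \ref{sufficiency} shows that (c) implies (b), which clearly implies (a). Assume (a), and use the norm it provides. By (\ref{rankbound}), every nonzero closed separable subspace of $E^*$ satisfies ({\bf H1}). Proposition \ref{polynomial} and Lemma \ref{separable} give (c).
\end{proof}

For uniformly smooth norms, the polynomial is necessary even for finite minimizers of unrestricted length.

\begin{Thm}\label{infinite}
Let $E$ be uniformly smooth, and suppose that $E^*$ has no admissible polynomial. Then there are a kernel on $[0,1]$ and two samples for which minimal norm interpolants exist and all of them have infinitely many centers.
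\end{Thm}
\begin{proof}
By Lemma \ref{separable}, some closed separable subspace $Z$ of the uniformly convex space $E^*$ has no admissible polynomial. By Proposition \ref{polynomial} it has no regular line. By Lemma \ref{regular}(iii), some $V(z,v)$ is infinite-dimensional. This line misses the origin, so $T(\alpha,\beta):=\alpha z+\beta v$ is injective.

Choose $\varphi_l\in\bR^2$, $l\in\bN$, such that the $T\varphi_l$ are unit vectors in $G$ and the $J_l:=J(T\varphi_l)$ are independent. Passing to a subsequence, we may assume that $\varphi_l\to\varphi_\infty$, and that some $\xi\in\bR^2$ satisfies $\xi\cdot\varphi_\infty=0$ and $\xi\cdot\varphi_l\ne0$ for all $l$. By Baire's theorem in the positive cone of $\ell^1$, there is a summable sequence $a_l\ge0$ with
\begin{equation}\label{notfinite}
 \sum_la_l(\xi\cdot\varphi_l)J_l\notin\spn\{J_1,\dots,J_n\}\qquad\text{for every }n .
\end{equation}

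Apply Lemma \ref{kernel} with $\varphi(2^{-l})=\varphi_l$ and $\varphi(0)=\varphi_\infty$. As $E$ is reflexive, $J_l$ is the restriction to $Z$ of a unit vector $c_l\in E$. Let $f:=\sum_lK(2^{-l},\cdot)a_lc_l$ and $\y:=f(\x)$. Then $\la\y,T\ra=\|f\|$, so $f$ is a minimal norm interpolant by (\ref{pairing}). The same identity shows that every minimal norm interpolant has its centers in $\{0\}\cup\{2^{-l}:l\in\bN\}$, and that its coefficient at $2^{-l}$ restricts on $Z$ to a multiple of $J_l$. If it had finitely many centers, the restriction of $\xi_1y_1+\xi_2y_2$ to $Z$ would be a finite combination of the $J_l$. This contradicts (\ref{notfinite}).
\end{proof}

\section{Group Norms for Multi-task Learning}

Let $c_{00}$ be the space of finitely supported sequences. A norm on $c_{00}$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. The next lemma is known in the theory of separating polynomials (see the survey \cite{Gonzalo}). We include a proof for completeness.

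\begin{Lem}\label{powersums}
If $c_{00}$ with a symmetric norm has an admissible polynomial, then the norm is equivalent to $\|\cdot\|_q$ for an even integer $q$.
\end{Lem}
\begin{proof}
Take $P$ as in (\ref{normalized}). Average its restriction to $\bR^k$ over signs and permutations, and let $k\to\infty$ along a diagonal subsequence. This gives an invariant polynomial that still satisfies (\ref{normalized}). By the fundamental theorem on symmetric functions, it has the form $\Psi(\pi_q,\pi_{q+2},\dots)$. Here $\pi_k(z):=\sum_iz_i^k$, the integer $q$ is even, and $\Psi$ is a polynomial in finitely many variables that vanishes at $0$ and depends on its first variable. Since the value is at least $1$ on the unit sphere, $\|z\|_q\ge c\|z\|$.

If the reverse estimate fails, there are $z_n$ with $\|z_n\|\to0$ and $\pi_q(z_n)=1$. Then $\|z_n\|_\infty\to0$, so $\pi_k(z_n)\to0$ for $k>q$. Let $\|z\|<1$ and $s\in\bR$, and move the supports of the $z_n$ away from that of $z$. Evaluating at $z+sz_n$ and letting $n\to\infty$, we find that $\Psi(\pi_q(z)+s^q,\pi_{q+2}(z),\dots)$ is bounded in $s$, and hence constant in $s$. The power sums are algebraically independent, so $\Psi$ does not depend on its first variable. This is a contradiction.
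\end{proof}

\begin{Thm}\label{symmetric}
Let $\|\cdot\|$ be a symmetric norm on $c_{00}$, and let $E_n:=(\bR^n,\|\cdot\|)$ be the coefficient space for $n$ tasks. If $\sup_nk_{E_n}(2)<\infty$, then $\|\cdot\|$ is equivalent to $\|\cdot\|_p$, where $p=q/(q-1)$ and $q$ is an even integer. Conversely, for each of these norms $\|\cdot\|_p$ and every $m$,
$$
 \sup_nk_{E_n}(m)=\binom{m+q-1}{q}.
$$
\end{Thm}
\begin{proof}
Let $E$ be the completion of $c_{00}$. The coordinate projections $\Pi_n:E\to E_n$ have norm one and converge strongly to the identity. Let $f\in\BK(E)$ interpolate two samples $\y$. Then $\Pi_n\y$ has interpolants with at most $k_{E_n}(2)$ centers and norm at most $\|f\|+1/n$. The remainder $\y-\Pi_n\y$ has an interpolant centered at the two sampling points, whose norm tends to zero. Hence $k_E(2)\le2+\sup_nk_{E_n}(2)<\infty$.

By Theorem \ref{main}, $E^*$ has an admissible polynomial. By Lemma \ref{powersums}, the dual norm on $c_{00}\subseteq E^*$ is equivalent to $\|\cdot\|_q$ with $q$ even. Duality on each $\bR^n$ gives the first assertion.

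In the second assertion, the upper bound is Theorem \ref{sufficiency}. For the lower bound, choose $\xi_1,\dots,\xi_n\in\bR^m$ so that the powers $(\xi_j\cdot\varphi)^{q-1}$ span all forms of degree $q-1$, and put $T\varphi:=(\xi_j\cdot\varphi)_j$. On the set $\|T\varphi\|_q=1$, the entries of $\varphi\otimes J(T\varphi)$ are $\varphi_i(\xi_j\cdot\varphi)^{q-1}$, and these span all forms of degree $q$. So the elements $\varphi\otimes J(T\varphi)$ span a space of dimension $\binom{m+q-1}{q}$, and Proposition \ref{lower} applies.
\end{proof}

Thus, among the $\ell_{p,1}$-norms of \cite{Chen}, exactly those with $p=2,\frac43,\frac65,\dots$ have a representer theorem whose length does not depend on the number of tasks. No uniformly equivalent norm can repair the other cases. This applies in particular to the sparse group lasso \cite{Simon}, whose coefficient norm $\|c\|_2+\alpha\|c\|_1$, with $\alpha>0$ fixed, is equivalent to $\|c\|_1$.

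The same answer holds for the usual spaces of function-valued and operator-valued outputs.

\begin{Cor}
Let $E$ be an infinite-dimensional space $L^p(\mu)$, or the Schatten class $S_p$ on $\ell^2$, where $1<p<\infty$. Then $k_E(2)<\infty$ for some equivalent norm if and only if $q=p/(p-1)$ is an even integer. If $E$ is any nonreflexive space, such as $L^1[0,1]$ or $C[0,1]$, then $k_E(2)=\infty$ for every equivalent norm.
\end{Cor}
\begin{proof}
For even $q$, the functions $\int z^q\,d\mu$ and ${\rm tr}\,(z^*z)^{q/2}$ are admissible polynomials on $E^*$. Conversely, $E^*$ contains $\ell^q$, so Theorem \ref{main} and Lemma \ref{powersums} force $q$ to be even. The last assertion follows from Theorem \ref{main} and the reflexivity in Theorem \ref{sufficiency}.
\end{proof}

\end{document}
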